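\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\veps}{\varepsilon}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\defn}{\coloneqq}
\newcommand{\Cov}{\mathsf{Cov}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\proj}{\mathsf{proj}}
\newcommand{\DSM}{\mathsf{DSM}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
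\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Near-Minimax Rates for Diffusion Models\\ on Noisy Unions of Subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wu and Cai (2026) showed that a diffusion model learns a subgaussian distribution on $M$ subspaces of dimension $k$ in $\bR^d$ with 1-Wasserstein error $\wt O(dM^{3/2}n^{-1/(k\vee2)})$. They left open whether the factor $d$ is necessary, and what happens when the data lie only near the subspaces. We answer both questions. When the data carry Gaussian noise of variance $\delta^2\ge0$ in each coordinate, we show that a weighted denoising score matching estimator reaches sampling error $\veps$ from
\[
\wt O\big(M\veps^{-2}\big[(\veps\vee\delta)^{2-(k\vee2)}+d\delta^2\big]\big)
\]
samples. Thus the ambient dimension enters additively, and only through the noise. We also bound the score error of this estimator at every diffusion time. Lower bounds show that, for $d\gtrsim k+\log M$, the sampling rate is optimal up to logarithms jointly in $n$, $M$, $d$ and $\delta$. Without noise and for $k\ne2$, the error is of exact order $(M/n)^{1/(k\vee2)}$, with no logarithm and no dependence on $d$. The subspaces need not be separated, balanced or recoverable. The main step uses Gaussian hypercontractivity to show that, at diffusion time $t$, the noise acts on the estimator as if the sample size were $n(1+t/\delta^2)$.
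\end{abstract}

\section{Introduction}

A score-based diffusion model \citep{ho2020,song2021} is trained to denoise corrupted copies of its data, and it generates new data by applying the learned denoisers to Gaussian noise. Such models work well in dimensions where learning a general distribution is hopeless. The usual explanation is that real data concentrate around several low-dimensional pieces. Real data do not lie exactly on those pieces, however, and a small perturbation of each coordinate adds up to a large displacement in high dimension. This leads to the question studied here: \emph{how does the sample complexity of a diffusion model depend jointly on the number of pieces, the ambient dimension and the noise?}

\paragraph{Unions of subspaces.}
\citet{wu2026} treated subgaussian targets supported exactly on $M$ linear subspaces of dimension at most $k$. They recover the subspaces, build a kernel score estimator on each, and combine the results. With $\kappa=k\vee2$ and unit subgaussian scale, their squared score error at time $t$ and their sampling error are
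\begin{equation}\label{eq:wc}
\wt O\Big(\frac{dM^3}{n}\Big(\frac1t+\frac1{t^{\kappa/2+1}}\Big)\Big)
\qquad\text{and}\qquad
\wt O\big(dM^{3/2}n^{-1/\kappa}\big).
\end{equation}
The exponent of $n$ is optimal. The prefactor is costly, since it is raised to the power $\kappa$ in the sample complexity $\wt O((dM^{3/2}/\veps)^\kappa)$. Their Remark~2 asks whether the factor $d$ is intrinsic, and their Remark~1 and final section raise the case of noisy data.

Noise changes the problem in two ways. Exact subspace recovery becomes impossible. Moreover, the target becomes full-dimensional, so reproducing the training sample, which is rate-optimal without noise, now fails (Remark~\ref{rem:memo}).

\subsection{Main contributions}

Let $p^\star=\mu*\cN(0,\delta^2I_d)$, where $\mu$ is any law with subgaussian tails on a union of $M$ affine subspaces of dimension at most $k$. In this overview the scale of $\mu$ is one and $0\le\delta\le1$. We minimize a weighted denoising score matching loss over the scores of such distributions. At every time $t$, the resulting estimator has squared error
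\[
\wt O\bigg(\frac{M}{n(t+\delta^2)^2}\Big[\Big(1+\frac1{t+\delta^2}\Big)^{\kappa/2-1}+d\delta^2\Big]\bigg),
\]
and the diffusion sampler that uses it has $W_1$ error
\begin{equation}\label{eq:intro}
\wt O\bigg(\min\Big\{\Big(\frac Mn\Big)^{1/\kappa},\ \delta^{1-\kappa/2}\sqrt{\frac Mn}\Big\}+\delta\sqrt{\frac{Md}{n}}\bigg).
\end{equation}

At $\delta=0$, these bounds replace the factors $dM^3$ and $dM^{3/2}$ in \eqref{eq:wc} by $M$ and $M^{1/\kappa}$, under weaker assumptions. For $\delta>0$, the cost of the ambient dimension is added to the nonparametric cost and does not multiply it. In particular, the noiseless rate survives when $\delta\le d^{-1/2}$, which allows a noise vector as long as the signal.

We prove that both terms of \eqref{eq:intro} are necessary when $d\gtrsim k+\log M$ and $\delta^2\lesssim1/\log n$. For $k\ge2$ we also prove a matching lower bound for the score, over the range of times specified in Theorem~\ref{thm:lower}. The rate \eqref{eq:intro} can be attained without knowing $M$ or $\delta$.

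These results are statistical. For $\delta>0$ the training problem is nonconvex, and we do not give an efficient algorithm for it.

\subsection{Related works}

\paragraph{Statistical theory for diffusion models.}
Near-minimax guarantees for smooth densities appear in \citet{oko2023}, \citet{zhang2024} and \citet{cai2025}. Oko et al.\ obtain Wasserstein rates by charging the error at each noise level in proportion to the size of that noise. Our Lemma~\ref{lem:w1} follows the same principle.

\paragraph{Adaptation to low-dimensional structures.}
Targets on one subspace are studied by \citet{chen2023} and \citet{luo2026}, and targets on a manifold by \citet{tang2024}, \citet{azangulov2024} and \citet{fu2026}. \citet{yang2026} consider a parametric model of Gaussian mixtures on several subspaces. \citet{cbb2026} show that diffusion models inherit the convergence rate of the empirical measure, with an exponent given by a Wasserstein dimension. That dimension is at least $d$ as soon as $\delta>0$. \citet{yakovlev2025} allow Gaussian noise around the image of a H\"older map. In their bounds, a power of $d$ multiplies the nonparametric rate.

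\paragraph{Gaussian mixtures.}
Our analysis draws on the theory of maximum likelihood for mixtures: the passage from likelihood to Hellinger distance through brackets \citep{wong1995}, entropy bounds based on local moments \citep{ghosal2001,saha2020}, and the control of denoising error by Hellinger distance through smoothness or polynomial approximation \citep{jiang2009,saha2020,chenwu2026}. \citet{chae2023} add noise to nearly singular data before maximizing a likelihood. At a single noise level, \citet{liu2026} finds sharp score rates in fixed dimension, and \citet{doss2023} find the Hellinger rate $\sqrt{d/n}$ for a fixed number of atoms. \citet{cn2026} study identifiability and estimation of noisy components on affine subspaces. We know of no earlier result that gives the joint rate \eqref{eq:intro}.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm, $\bB(y,r)$ for the closed ball, and $\bB_R=\bB(0,R)$. The letters $G,G'$ denote independent standard Gaussian vectors. The law $\cN(0,vI_d)$ is $\gamma_v$, its density is $\varphi_v$, and $P_tf(x)=\bE f(x+\sqrt tG)$. For probability measures $\nu,\nu'$ and $v>0$, set
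\[
\nu_v=\nu*\varphi_v,\qquad
D_{\nu,v}(x)=\frac{\int y\,\varphi_v(x-y)\,\nu(\mathrm dy)}{\nu_v(x)},\qquad
H_v^2(\nu,\nu')=\int\big(\sqrt{\nu_v}-\sqrt{\nu'_v}\big)^2 .
\]
Thus $D_{\nu,v}$ is the posterior mean, or denoiser. The Hellinger distance $H_v$ is nonincreasing in $v$. The distance $W_1(p,q)$ is the supremum of $\int f\diff(p-q)$ over 1-Lipschitz $f$. A \emph{plane} is an affine subspace of dimension $k$. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $k$. The notation $\wt O$ also hides powers of logarithms.

\section{Problem formulation}

\subsection{Preliminaries}

\paragraph{Forward process.}
We use the Ornstein--Uhlenbeck process $\mathrm dX_t=-X_t\diff t+\sqrt2\diff B_t$ with $X_0\sim p^\star$. The vector $e^tX_t$ has law $p^\star*\gamma_{e^{2t}-1}$.

\paragraph{Score estimation reduction.}
Let $p_t$ be the density of $p^\star*\gamma_t$, and let $s_t^\star=\nabla\log p_t$. The score of $X_t$ is then $x\mapsto e^ts^\star_{e^{2t}-1}(e^tx)$. We therefore estimate $s_t^\star$ by some $\wh s_t$ and put $\wh s_{X_t}(x)=e^t\wh s_{e^{2t}-1}(e^tx)$.

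\paragraph{Sampling procedure.}
As in \citet[Algorithm~1]{wu2026}, the sampler solves
\begin{equation}\label{eq:sde}
\mathrm d\wh Y_r=\big(\wh Y_r+2\wh s_{X_{T-r}}(\wh Y_r)\big)\diff r+\sqrt2\diff B_r,\qquad \wh Y_0\sim\cN(0,I_d),
\end{equation}
and returns $\wh Y_{T-\tau}$. We write $\wh p$ for the law of this output given the training data. With exact scores and exact initialization, \eqref{eq:sde} is the time reversal of the forward process \citep{anderson1982}.

\subsection{Assumptions}

Fix integers $1\le k\le d$ and $M\ge1$, a scale $\sigma>0$, and a noise level $0\le\delta\le\sigma$.

\begin{assumption}[Noisy union of subspaces]\label{as:uos}
The target is $p^\star=\mu*\gamma_{\delta^2}$, where $\mu$ is supported on a union of $M$ affine subspaces of dimension at most $k$.
\end{assumption}

\begin{assumption}[Subgaussian signal]\label{as:tail}
The law $\mu$ satisfies $\int\exp(\|y\|^2/(k\sigma^2))\,\mu(\mathrm dy)\le2$.
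\end{assumption}

The assumptions of \citet{wu2026} imply these with $\delta=0$. Indeed, they require $\bE\exp(\langle y,\theta\rangle^2/\sigma^2)\le2$ on each subspace for every unit vector $\theta$. Averaging over an orthonormal basis and applying Jensen's inequality gives Assumption~\ref{as:tail}. We do not need their conditions that each subspace has mass of order at least $1/M$ and that intersections have no mass.

We observe i.i.d.\ vectors $X^{(i)}=U^{(i)}+\delta G^{(i)}$ for $1\le i\le n$, where $U^{(i)}\sim\mu$ is not observed. Throughout, $n\ge M\vee3$, and
\[
m=\frac nM,\qquad \kappa=k\vee2,\qquad \ell=\log n,\qquad
L=\begin{cases}\log n,&\delta=0,\\ \log(nd),&\delta>0.\end{cases}
\]

\section{Main results}

\subsection{Algorithm}

\paragraph{Motivation.}
With $v=t+\delta^2$, the true score is $s_t^\star(x)=(D_{\mu,v}(x)-x)/v$. A single measure thus determines the scores at all times, and we fit that measure directly. The squared error of the denoiser at total variance $v$ will be of order at most
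\begin{equation}\label{eq:E}
\cE(v)\defn\frac Mn\Big[\sigma^2\Big(1+\frac{\sigma^2}{v}\Big)^{\kappa/2-1}+d\delta^2\Big],
\end{equation}
up to logarithms. This function is nonincreasing in $v$. We give variance $v$ a weight of order $v/\cE(v)$, so that the large fluctuations at small variances do not spoil the fit at large ones.

\paragraph{Score estimator.}
Let $R=\sigma\sqrt{6k\log n}$. Let $\cK$ be the set of probability measures whose support lies in $\bB_R$ and in some union of $M$ planes. For $\nu\in\cK$, put $s_{\nu,t}=\nabla\log\nu_{t+\delta^2}$. Its denoising score matching loss \citep{vincent2011} is
\[
\DSM_t(\nu)=\frac1n\sum_{i=1}^n\bE_G\Big\|s_{\nu,t}\big(X^{(i)}+\sqrt tG\big)+\frac G{\sqrt t}\Big\|^2 .
\]
Define
\[
h=\delta\vee\sigma m^{-1/\kappa},\qquad v_j=2^jh^2,\qquad t_j=v_j-\delta^2,\qquad \lambda_j=\frac{v_j}{\cE(v_j)}\qquad(0\le j\le J),
\]
where $J$ is the first index with $v_J\ge\sigma^2$. Then $\sigma^2/n\le v_j\le2\sigma^2$ and $J\lesssim\ell$. With the weight $\lambda(t)=\sum_j\lambda_j\ind\{t\ge t_j\}$, our estimator is
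\begin{equation}\label{eq:erm}
\wh\nu\in\operatorname*{argmin}_{\nu\in\cK}\int_0^\infty\lambda(t)\big(\DSM_t(\nu)-\DSM_t(\nu^0)\big)\diff t,
\qquad \wh s_t=s_{\wh\nu,t}.
\end{equation}
Here $\nu^0$ is the unit mass at the origin, and subtracting its loss only serves to make the integral converge. Lemma~\ref{lem:lik} shows that a measurable minimizer exists.

\subsection{Theoretical guarantees}

The first result bounds the score error.

\begin{theorem}\label{thm:score}
Under Assumptions~\ref{as:uos} and \ref{as:tail}, for every $t\ge0$ with $t+\delta^2>0$,
\[
\bE\int\|\wh s_t-s_t^\star\|^2\,p_t\ \le\ CL^{3k/2+8}\,\frac{\cE(t+\delta^2)}{(t+\delta^2)^2}.
\]
\end{theorem}

For the sampling error, define
\[
\rho(\delta)\defn\frac{\sigma}{\sqrt m}\Big(\frac{\sigma}{\delta\vee\sigma m^{-1/\kappa}}\Big)^{\kappa/2-1}.
\]
For $\sigma=1$ this is the minimum in \eqref{eq:intro}. We run \eqref{eq:sde} with
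\begin{equation}\label{eq:T}
T=4\log\Upsilon,\qquad \tau=\Upsilon^{-2},\qquad\text{where }\Upsilon=nd(\sigma+\sigma^{-1}).
\end{equation}

\begin{theorem}\label{thm:sampling}
Suppose that Assumptions~\ref{as:uos} and \ref{as:tail} hold.
\begin{enumerate}
\item[(a)] For every $0\le\delta\le\sigma$,
\[
\bE\,W_1(\wh p,p^\star)\le CL^{3k/4+2}\Big(\rho(\delta)+\delta\sqrt{\frac{Md}n}\Big).
\]
\item[(b)] If $\delta=0$ and $k\ne2$, then $\bE\,W_1(\wh p,p^\star)\le C\sigma(M/n)^{1/\kappa}$. If $\delta=0$ and $k=2$, the same bound holds with an extra factor $\log(en/M)$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:adapt}
Given $2n$ samples and only the parameters $k$ and $\sigma$, one can select by validation a sampler of the form \eqref{eq:sde} that satisfies Theorem~\ref{thm:sampling}(a) with $L=\log(nd)$.
\end{corollary}

The lower bounds hold already on a smaller class. Let $\mathcal P$ consist of the laws $\mu*\gamma_{\delta^2}$ for which $\mu$ is supported in $\bB_{2\sigma/3}$, gives mass $1/M$ to each of $M$ linear subspaces of dimension at most $k$, and gives no mass to their intersections. Since $e^{4/9}<2$, such a $\mu$ satisfies both our assumptions and those of \citet{wu2026}.

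\begin{theorem}\label{thm:lower}
There is $c>0$, depending only on $k$, such that the following holds whenever $d\ge2k+16\log(2M)$ and $\delta^2\le c\sigma^2/\log n$. The infima are over all estimators based on $n$ samples.
\begin{enumerate}
\item[(a)] $\displaystyle\inf_{\wt p}\sup_{p^\star\in\mathcal P}\bE\,W_1(\wt p,p^\star)\ge c\min\Big\{\sigma,\ \rho\big(\delta\sqrt{\log n}\big)+\delta\sqrt{\frac{Md}n}\Big\}$.
\item[(b)] If $k\ge2$, $t\ge0$ and $v=t+\delta^2$ lies in $[h^2,c\sigma^2/\log n]$, then
\[
\inf_{\wt s}\sup_{p^\star\in\mathcal P}\bE\int\|\wt s-s_t^\star\|^2p_t\ \ge\ \frac{c}{(\log n)^{k/2}}\cdot\frac{\min\{\sigma^2,\cE(v)\}}{v^2}.
\]
\end{enumerate}
\end{theorem}

We comment on these results.
\begin{itemize}
\item \emph{Minimax optimality.} Because $\wh\nu$ lives in $\bB_R$, the two errors of our estimator never exceed $CR$ and $CR^2/v^2$. Hence Theorem~\ref{thm:lower} matches the upper bounds up to logarithms throughout its range. For $\delta=0$ and $k\ne2$, the sampling bounds match up to a constant depending only on $k$.
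\item \emph{Sample complexity.} For $\sigma=1$, error $\veps$ is reached with $\wt O(M\veps^{-2}[(\veps\vee\delta)^{2-\kappa}+d\delta^2])$ samples. Without noise and for $k\ne2$, $O(M\veps^{-\kappa})$ samples suffice.
\item \emph{The ambient dimension.} The factor $d$ in \eqref{eq:wc} can be removed entirely. Under noise, an additive error $\delta\sqrt{Md/n}$ is unavoidable.
\end{itemize}

\begin{remark}[Memorization]\label{rem:memo}
When $\delta=0$ and the data lie in $\bB_R$, the minimizer $\wh\nu$ is the empirical measure, so no clustering or optimization is needed. Theorem~\ref{thm:sampling}(b) then follows quickly from the bounds of \citet{fournier2015}. Part (a) cannot be obtained in this way. For $\delta>0$, every ball of radius $\delta\sqrt d/2$ has $p^\star$-mass at most $\bP(\|G\|^2\le d/4)\le e^{-d/4}$. So every law with $n$ atoms is at $W_1$ distance at least $\frac12\delta\sqrt d\,(1-ne^{-d/4})$ from $p^\star$. If $\delta=\sigma/\sqrt d$ and $d\ge8\log n$, this distance is at least $\sigma/3$, while Theorem~\ref{thm:sampling} gives $\wt O(\sigma(M/n)^{1/\kappa})$.
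\end{remark}

\section{Analysis}\label{sec:analysis}

This section states the main lemmas and explains how they fit together. Full proofs are in the appendices. The estimator \eqref{eq:erm} is equivariant under scaling, so we take $\sigma=1$ from now on, except in Lemma~\ref{lem:sampler}. Let $\bar\mu$ be the empirical measure of the latent points $U^{(1)},\dots,U^{(n)}$.

\paragraph{Proof sketch of Theorem~\ref{thm:score}.}
We begin with a form of the known link between score matching and likelihood \citep{songml2021}. Define the smoothed log-likelihood
\[
\Lambda_t(\nu)=\frac1n\sum_{i=1}^n\big(P_t\log\nu_{t+\delta^2}\big)(X^{(i)}).
\]

\begin{lemma}\label{lem:lik}
The objective in \eqref{eq:erm} equals $-2\sum_j\lambda_j(\Lambda_{t_j}(\nu)-\Lambda_{t_j}(\nu^0))$. It has a minimizer that is measurable in the data.
\end{lemma}

At variance $v$, the class $\cK$ has entropy about $M(d+v^{-k/2})$. A standard likelihood argument would therefore give a squared Hellinger error of order $M(d+v^{-k/2})/n$. The term $Md/n$ does not vanish with $\delta$, and it would lead to a sampling error $\sqrt{Md/n}$. We avoid it by conditioning on the latent points and comparing $\wh\nu$ with $\bar\mu$. The only randomness left is the noise, and hypercontractivity shows that smoothing reduces its effect by the factor $\delta^2/v$.

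\begin{lemma}\label{lem:noise}
Condition on latent points for which $\bar\mu\in\cK$. Let $t\ge0$ and $v=t+\delta^2\in[1/n,2]$. There is a random variable $\Xi_v$ such that
\[
H_v^2(\nu,\bar\mu)\le\Lambda_t(\bar\mu)-\Lambda_t(\nu)+\Xi_v\qquad\text{for all }\nu\in\cK,
\]
and
\[
\bE\,\Xi_v\lesssim\frac{\delta^2}{v}\cdot\frac{M(d+v^{-k/2})}{n}\,L^{3k/2+1}+\frac1n .
\]
If $\delta=0$, one can take $\Xi_v=0$.
\end{lemma}

The distance from $\bar\mu$ to $\mu$ involves only the true subspaces, so it costs no factor of $d$. Together, these facts control all scales at once.

\begin{lemma}\label{lem:theta}
If $\mu\in\cK$, then $\Theta\defn\sum_{j=0}^J\lambda_jH_{v_j}^2(\wh\nu,\mu)$ satisfies $\bE\,\Theta\lesssim L^{3k/2+2}$.
\end{lemma}

It remains to pass from Hellinger distances to denoisers without reintroducing $d$. Let $j(v)$ be the largest $j\le J$ with $v_j\le v$, and set $j(v)=0$ if $v<v_0$.

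\begin{lemma}\label{lem:denoiser}
For all $\nu,\nu'\in\cK$ and $v>0$,
\[
\int\|D_{\nu,v}-D_{\nu',v}\|^2\,\nu_v\lesssim\ell^6\Big(\frac1n+h^2\ind\{v<h^2\}+\sum_{j\ge j(v)}v_jH_{v_j}^2(\nu,\nu')\Big).
\]
\end{lemma}

For the pair $(\mu,\wh\nu)$, the last sum is at most $C\cE(v)\Theta$. Theorem~\ref{thm:score} follows after truncating the tails of $\mu$.

\paragraph{Proof sketch of Theorem~\ref{thm:sampling}.}
The same Hellinger distances control $W_1$, through a reverse martingale.

\begin{lemma}\label{lem:w1}
For all $\nu,\nu'\in\cK$,
\[
W_1(\nu*\gamma_{\delta^2},\nu'*\gamma_{\delta^2})\lesssim\sqrt\ell\,\Big(h\ind\{\delta<h\}+\sum_{j=0}^J\sqrt{v_j}\,H_{v_j}(\nu,\nu')\Big).
\]
\end{lemma}

The learned scores are the exact scores of $\wh\nu*\gamma_{\delta^2}$. The sampler therefore reproduces this law, apart from the effects of initialization and early stopping.

\begin{lemma}\label{lem:sampler}
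For every $\sigma>0$, the choice \eqref{eq:T} gives $W_1(\wh p,\wh\nu*\gamma_{\delta^2})\lesssim\sigma/n$.
\end{lemma}

Lemmas~\ref{lem:theta}, \ref{lem:w1} and \ref{lem:sampler} give an error $\wt O(\sqrt{\cE(h^2)})$, which is the rate in part (a).

\paragraph{Proof sketch of Theorem~\ref{thm:lower}.}
We apply Assouad's lemma to two families of mixtures with well-separated components. The first tilts each subspace in about $d$ directions and produces the noise term. The second perturbs masses along a grid inside fixed subspaces and produces the nonparametric term.

\section{Discussion}

We have determined, up to logarithms, the cost of learning a noisy union of subspaces with a diffusion model. Each subspace contributes a $k$-dimensional nonparametric cost, plus a cost proportional to the noise energy $d\delta^2$.

Several questions remain. First, it is unclear for which $\delta>0$ the rate can be attained in polynomial time, or by a trained neural network. Second, our noise is Gaussian and isotropic, with one level for all components. Third, we have not optimized the logarithms, and we do not claim that the score bound is sharp for $k=1$ or outside the range of Theorem~\ref{thm:lower}(b). Finally, like \citet{wu2026}, we analyze the sampler in continuous time.

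\appendix

\section{Proof of theorems}

Recall that $\sigma=1$. Assumption~\ref{as:tail}, Markov's inequality and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:tail}
\mu(\bB_R^c)\le2n^{-6},\qquad\int_{\bB_R^c}\|y\|^2\,\mu(\mathrm dy)\lesssim n^{-3}.
\end{equation}
Let $\mu^R\in\cK$ be $\mu$ conditioned on $\bB_R$. Let $\Omega$ be the event that all latent points lie in $\bB_R$, so that $\bP(\Omega^c)\le2n^{-5}$. Given $\Omega$, the data are i.i.d.\ from $\mu^R*\gamma_{\delta^2}$. In this appendix $\Theta$ is defined with $\mu^R$ in place of $\mu$, and Lemma~\ref{lem:theta} gives $\bE[\Theta\mid\Omega]\lesssim L^{3k/2+2}$. Since $\cE$ is nonincreasing,
\begin{equation}\label{eq:partial}
\sum_{j\ge i}v_jH_{v_j}^2(\wh\nu,\mu^R)\le\cE(v_i)\,\Theta\qquad(0\le i\le J).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:score}}

Let $v=t+\delta^2$. Then $p_t=\mu_v$ and $\wh s_t-s_t^\star=(D_{\wh\nu,v}-D_{\mu,v})/v$. Split the posterior under $\mu$ according to whether the latent point lies in $\bB_R$. Convexity of the squared norm and the bound $\|D_{\wh\nu,v}\|\le R$ give
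\[
\int\|D_{\wh\nu,v}-D_{\mu,v}\|^2\mu_v\le\int\|D_{\wh\nu,v}-D_{\mu^R,v}\|^2\mu^R_v+4\int_{\bB_R^c}\|y\|^2\,\mu(\mathrm dy).
\]
The first term on the right never exceeds $4R^2$, so $\Omega^c$ contributes $O(1/n)$ to its expectation. On $\Omega$ we use Lemma~\ref{lem:denoiser} and \eqref{eq:partial}. With \eqref{eq:tail}, this yields
\[
\bE\int\|D_{\wh\nu,v}-D_{\mu,v}\|^2\mu_v\lesssim\ell^6\Big(\frac1n+h^2\ind\{v<h^2\}+\cE(v_{j(v)})L^{3k/2+2}\Big).
\]
Clearly $1/n\le\cE(v)$. If $v<h^2$, then $\delta<h$, so $h=m^{-1/\kappa}$ and $h^2=h^{2-\kappa}/m\le\cE(v)$. Finally, either $v\le2v_{j(v)}$ or $v_{j(v)}\ge1$, and in both cases $\cE(v_{j(v)})\le2^{\kappa/2}\cE(v)$. Dividing by $v^2$ proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:sampling}}

By \eqref{eq:tail}, $W_1(\mu,\mu^R)\lesssim n^{-3}$. Also $W_1(\wh\nu,\mu^R)\le2R$, and convolution does not increase $W_1$. Lemma~\ref{lem:sampler} therefore gives
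\[
\bE\,W_1(\wh p,p^\star)\le\bE\big[W_1(\wh\nu*\gamma_{\delta^2},\mu^R*\gamma_{\delta^2})\ind_\Omega\big]+C/n .
\]

(a) By Lemma~\ref{lem:w1}, Cauchy--Schwarz and \eqref{eq:partial}, the distance on the right is at most
\[
C\sqrt\ell\,\Big(h\ind\{\delta<h\}+\sqrt{(J+1)\,\cE(h^2)\,\Theta}\Big).
\]
If $\delta<h$, then $h=\rho(\delta)$. Moreover, $\sqrt{\cE(h^2)}\lesssim\rho(\delta)+\delta\sqrt{d/m}$ and $1/n\le\rho(\delta)$. Taking expectations proves (a).

(b) Let $\delta=0$. On $\Omega$ we have $\bar\mu\in\cK$, so Lemmas~\ref{lem:lik} and \ref{lem:noise} give $\sum_j\lambda_jH_{v_j}^2(\wh\nu,\bar\mu)\le0$. Gaussian convolution is injective, so $\wh\nu=\bar\mu$. Hence $\bE\,W_1(\wh p,p^\star)\le\bE\,W_1(\bar\mu,\mu)+C/n$, and Lemma~\ref{lem:emp} completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:adapt}}

Add independent $\cN(0,(n^2d)^{-1}I_d)$ noise to every observation. The new target $p^+$ is within $1/n$ of $p^\star$ in $W_1$. Its noise level $\delta_+$ satisfies $\delta\vee(n\sqrt d)^{-1}\le\delta_+\le\delta+(n\sqrt d)^{-1}$. On the first $n$ observations, train one sampler with scale parameter $2$ for each pair $(M',\delta')$, where $M'\le n$ and $\delta'\in(0,2]$ is a multiple of $(n^3d)^{-1}$.

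Consider $M'=M$ and the smallest grid value $\delta'\ge\delta_+$. The Kullback--Leibler (KL) divergence between the laws of $n$ samples at noise levels $\delta_+$ and $\delta'$ is at most $nd(\delta'/\delta_+-1)^2\le n^{-3}$. The output law of this sampler is always within $C\sqrt\ell$ of $\mu*\gamma_{\delta'^2}$, which is within $n^{-3}$ of $p^+$. Apply Theorem~\ref{thm:sampling}(a) at level $\delta'$, and transfer the bound to level $\delta_+$ by Pinsker's inequality. Since $\rho$ is nonincreasing and $\delta'\sqrt d\le\delta\sqrt d+2/n$, this candidate has the required risk.

We select by minimum distance, as in \citet{yatracos1985}. For each pair of candidate output laws, fix a 1-Lipschitz function that attains their $W_1$ distance, and call the resulting set of functions $\cF$. Let $p'$ be the empirical law of the other $n$ observations. Choose the candidate $\wh q$ that minimizes $\max_{f\in\cF}|\int f\diff(q-p')|$. For any candidate $q$, we have $W_1(\wh q,q)\le2\max_{f\in\cF}|\int f\diff(q-p')|$, and hence
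\[
W_1(\wh q,p^+)\le3W_1(q,p^+)+2\max_{f\in\cF}\Big|\int f\diff(p'-p^+)\Big| .
\]
By Gaussian concentration and Assumption~\ref{as:tail}, every centered 1-Lipschitz function is $C$-subgaussian under $p^+$. As $\log|\cF|\lesssim\log(nd)$, the last term has expectation $O(\sqrt{\log(nd)/n})$. This suffices, because $n^{-1/2}\le\rho(\delta)$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We use the following form of Assouad's lemma \citep{yu1997}. Index the laws of the sample by $\theta\in\{\pm1\}^{N'}$, and suppose that flipping one bit changes the law by at most $1/2$ in total variation. Suppose that the loss is at least a sum of $N'$ nonnegative terms, one for each bit. Suppose also that, for every action, the values of a term before and after flipping its bit add up to at least $\omega$. Then the maximal risk is at least $N'\omega/4$.

\paragraph{Two families.}
Write $\bR^d=\bR^{d_1}\times\bR^{k-1}\times\bR^{d_2}$ with $d_1=\lceil8\log(2M)\rceil$, so that $d_2\ge d/2$. By Hoeffding's inequality and greedy selection, $\{\pm d_1^{-1/2}\}^{d_1}$ contains $2M$ points at mutual distance at least $1$. Keep $M$ of them, $a_1,\dots,a_M$, no two of which are opposite. Let $e_2,\dots,e_k$ be the standard basis of the second factor.

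Both families have the form $\mu_\theta=N^{-1}\sum_{j=1}^N\mu_{\theta,j}$ with $N\le n$. The measure $\mu_{\theta,j}$ is supported within $s/8$ of a site $c_j$, and the sites are at mutual distance at least $s$.
\begin{itemize}
\item \emph{Family A}, used when $\delta>0$. Take $N=M$, $s=1/2$ and $c_j=a_j/2$. Let $\mu_{\theta,j}$ be the unit mass at $c_j+b\theta_j$, where $\theta_j\in\{\pm1\}^{d_2}$ lies in the third factor and
\[
b=\min\big\{\delta/(4\sqrt m),\ 1/(16\sqrt{d_2})\big\}.
\]
\item \emph{Family B}. Let $s_0=1/(8\sqrt k)$, $s\in[s_0m^{-1/k},s_0]$ and $0<b\le s/8$. The sites are the points
\[
a_i/2+s(z_1a_i+z_2e_2+\dots+z_ke_k),\qquad 1\le i\le M,\quad z\in\{0,\dots,\lfloor s_0/s\rfloor-1\}^k .
\]
Thus $N\asymp Ms^{-k}$ and $N\le n$. At a site $c_j$ with index $i$, the measure $\mu_{\theta,j}$ puts mass $(1\pm\alpha\theta_j)/2$ at $c_j\pm ba_i$. Here $\theta_j\in\{\pm1\}$ and $\alpha=\frac14\sqrt{N/n}$.
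\end{itemize}
All the laws $\mu_\theta*\gamma_{\delta^2}$ belong to $\mathcal P$. The subspaces are the lines through the atoms in Family A, and the spans of $a_i,e_2,\dots,e_k$ in Family B. By convexity and data processing, the KL divergence between neighboring $n$-sample laws is at most $2mb^2/\delta^2\le1/8$ in Family A, and at most $3n\alpha^2/N\le3/16$ in Family B. Pinsker's inequality gives the required bound on total variation.

\paragraph{Overlap between sites.}
Let $v=\delta^2$ in part (a) and $v=t+\delta^2$ in part (b). Let $K\ge8$ be a large constant, and take $c\le(s_0/K)^2$, so that $K\sqrt{v\ell}\le s_0$. In every application below, $s\ge K\sqrt{v\ell}$.

Let $r_j(x)$ be the distance from $x$ to the complement of the Voronoi cell of $c_j$. Let $X\sim\mu_{\theta,j}*\gamma_v$, and fix a unit vector $u_j$. A union bound over the bisecting hyperplanes and the directions $\pm u_j$ shows that
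\begin{equation}\label{eq:overlap}
r_j(X)\ge s/4\qquad\text{and}\qquad|\langle u_j,X-c_j\rangle|\le s/4,
\end{equation}
except with probability at most $(N+2)e^{-s^2/(128v)}\le\zeta\defn3n^{1-K^2/128}$. If $v=0$, then \eqref{eq:overlap} holds surely.

\paragraph{Proof of (a).}
Let $y_{\theta,j}$ be the mean of $\mu_{\theta,j}$. Given $\theta$ and $\theta'$, let $u_j$ point along $y_{\theta,j}-y_{\theta',j}$. On the Voronoi cell of $c_j$, define $f(x)$ by truncating $\langle u_j,x-c_j\rangle$ at the levels $\pm\min\{r_j(x),s/4\}$. This function is 1-Lipschitz on each cell and vanishes on the boundaries, so it is 1-Lipschitz on $\bR^d$. By \eqref{eq:overlap} and Cauchy--Schwarz, $\bE f(X)$ is within $\sqrt\zeta$ of $\langle u_j,y_{\theta,j}-c_j\rangle$. Therefore
\[
W_1(\mu_\theta*\gamma_{\delta^2},\mu_{\theta'}*\gamma_{\delta^2})\ge\frac1N\sum_j\|y_{\theta,j}-y_{\theta',j}\|-2\sqrt\zeta .
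\]
The average on the right is at least the Hamming distance times $2b/(M\sqrt{d_2})$ in Family A, and times $2\alpha b/N$ in Family B. Replacing an estimator by the nearest member of the family at most doubles its loss. Assouad's lemma for the Hamming loss thus gives the lower bounds
\[
\tfrac14b\sqrt{d_2}-\sqrt\zeta\quad\text{(Family A)},\qquad\qquad\tfrac14\alpha b-\sqrt\zeta\quad\text{(Family B)}.
\]
In Family A, $b\sqrt{d_2}\asymp\min\{1,\delta\sqrt{d/m}\}$. In Family B, take $b=s/8$, with $s=s_0$ if $k\le2$ and $s=\max\{s_0m^{-1/k},K\delta\sqrt\ell\}$ if $k\ge3$. Then $\alpha b\ge s_0/(32n)$ for every $K$, so we can fix $K$ such that $\sqrt\zeta\le\alpha b/8$ for all $n\ge3$. With this $K$, we have $\alpha b\gtrsim\rho(\delta\sqrt\ell)$. The larger of the two bounds gives (a).

\paragraph{Proof of (b).}
Put $\wt D(x)=x+v\wt s(x)$. Write $p_{\theta,j}=\mu_{\theta,j}*\varphi_v$, and let $D_{\theta,j}$ and $D_\theta$ be the denoisers of $\mu_{\theta,j}$ and $\mu_\theta$ at variance $v$. Let $I$ be a uniform site and $X\sim p_{\theta,I}$. Then $D_\theta(X)=\bE[D_{\theta,I}(X)\mid X]$. This conditional mean predicts $D_{\theta,I}(X)$ at least as well as the denoiser of the site nearest to $X$. By \eqref{eq:overlap}, $\bE\|D_\theta(X)-D_{\theta,I}(X)\|^2\le4\zeta$. It follows that
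\[
v^2\int\|\wt s-s_t^\star\|^2p_t\ge\frac1{2N}\sum_j\int\|\wt D-D_{\theta,j}\|^2p_{\theta,j}-4\zeta .
\]
Split this sum by site and coordinate in Family A, and by site in Family B. If $\theta'$ differs from $\theta$ in one bit at site $j$, the two values of the corresponding term add up to at least
\begin{equation}\label{eq:pair}
\frac1{4N}\int\|D_{\theta,j}-D_{\theta',j}\|^2\min\{p_{\theta,j},p_{\theta',j}\}.
\end{equation}

In Family A, the two denoisers are constants that differ by $2b$ in one coordinate, and $b\le\sqrt v/4$. So \eqref{eq:pair} is at least an absolute constant times $b^2/M$.

In Family B, take $b=\sqrt v$ and $s=K\sqrt{v\ell}$, which is allowed because $v\ge m^{-2/k}$. With $z=\langle a_i,x-c_j\rangle/\sqrt v$,
\[
D_{\theta,j}(x)=c_j+\sqrt v\,a_i\tanh\big(z+\theta_j\tanh^{-1}\alpha\big).
\]
Integrating over $|z|\le1$ shows that \eqref{eq:pair} is at least an absolute constant times $\alpha^2v/N$.

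Assouad's lemma now bounds $v^2$ times the minimax risk from below by $c'Q-4\zeta$, where $c'$ is an absolute constant and $Q$ is the larger of
\[
b^2d_2\asymp\min\{1,d\delta^2/m\}\quad\text{(Family A)},\qquad\alpha^2v=\frac{Nv}{16n}\quad\text{(Family B)}.
\]
Since $\alpha^2v\ge1/(16n^2)$, a large $K$ absorbs the term $4\zeta$. For this $K$, we have $\alpha^2v\asymp\ell^{-k/2}v^{1-k/2}/m$. As $v\le1$, this proves (b). \qed

\section{Proof of lemmas}

\subsection{Proof of Lemma~\ref{lem:lik}}

Write $v=t+\delta^2$ and $s=s_{\nu,t}$. The heat equation gives
\[
\frac{\mathrm d}{\mathrm dt}P_t\log\nu_v=P_t\big(\operatorname{div}s+\tfrac12\|s\|^2\big).
\]
Gaussian integration by parts then gives $2\frac{\mathrm d}{\mathrm dt}\Lambda_t(\nu)=\DSM_t(\nu)-d/t$ for $t>0$. Both steps are justified because $s(x)=(D_{\nu,v}(x)-x)/v$, where $\|D_{\nu,v}\|\le R$ and $v\nabla D_{\nu,v}$ is a covariance matrix of trace at most $R^2$.

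These bounds also show that $\DSM_t(\nu)-\DSM_t(\nu^0)$ is bounded for $t>t_0$ and is $O(t^{-3/2})$ as $t\to\infty$. Furthermore,
\begin{equation}\label{eq:ratio}
\big|\log(\nu_v/\varphi_v)(x)\big|\le(R\|x\|+R^2/2)/v ,
\end{equation}
so $\Lambda_t(\nu)-\Lambda_t(\nu^0)\to0$ as $t\to\infty$. Integrating from each $t_j$ to infinity gives the formula.

The set $\cK$ is weakly compact, because $\bB_R$ and the set of planes meeting it are compact. By \eqref{eq:ratio} and dominated convergence, the objective is continuous in $\nu$ and in the data. The measurable maximum theorem supplies a measurable minimizer. \qed

\subsection{Proof of Lemma~\ref{lem:noise}}

If $\delta=0$, then $\Lambda_t(\bar\mu)-\Lambda_t(\nu)=\mathsf{KL}(\bar\mu_v\|\nu_v)\ge H_v^2(\nu,\bar\mu)$, as required. Let $\delta>0$. We use the following brackets, constructed in Appendix~\ref{sec:claims}.

\begin{claim}\label{cl:bracket}
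For $v\in[1/n,2]$, there is a finite set $\cU$ of functions with
\[
\log|\cU|\lesssim Md\log(nd)+Mv^{-k/2}\ell^{3k/2+1}
\]
such that every $\nu\in\cK$ has some $u\in\cU$ with $\nu_v\le u$ and $\int u\le1+Cn^{-2}$.
\end{claim}

Discard the members of $\cU$ that serve no $\nu$. For $u\in\cU$, put $f_u=\frac12\log(u/\bar\mu_v)$ and
\[
\Psi(u)=\frac1n\sum_{i=1}^nP_tf_u(X^{(i)})-\log\int\sqrt{u\bar\mu_v}.
\]
By \eqref{eq:ratio}, the negative part of $f_u$ grows at most linearly. Also $\int e^{f_u}\bar\mu_v=\int\sqrt{u\bar\mu_v}<\infty$. So Lemma~\ref{lem:hyper} applies to $F_i(z)=f_u(U^{(i)}+\sqrt vz)$ with $\beta=v/\delta^2$. In the notation of that lemma, $Q_\beta F_i(G^{(i)})=P_tf_u(X^{(i)})$. Independence and the arithmetic--geometric mean inequality give
\[
\bE\exp\Big(\beta\sum_iP_tf_u(X^{(i)})\Big)\le\prod_i\Big(\int e^{f_u(x)}\varphi_v(x-U^{(i)})\diff x\Big)^\beta\le\Big(\int\sqrt{u\bar\mu_v}\Big)^{n\beta}.
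\]
Thus $\bE e^{n\beta\Psi(u)}\le1$. By Jensen's inequality, $\bE\max_u\Psi(u)\le\log|\cU|/(n\beta)$.

Now let $u$ be the bracket of $\nu$. By Cauchy--Schwarz,
\[
\int\sqrt{u\bar\mu_v}\le\int\sqrt{\nu_v\bar\mu_v}+\Big(\int(u-\nu_v)\Big)^{1/2}\le1-\tfrac12H_v^2(\nu,\bar\mu)+\frac Cn .
\]
Using $u\ge\nu_v$ and $\log x\le x-1$, we obtain
\[
2\Psi(u)\ge\Lambda_t(\nu)-\Lambda_t(\bar\mu)+H_v^2(\nu,\bar\mu)-2C/n .
\]
The lemma holds with $\Xi_v=2\max_u\Psi(u)+2C/n$. \qed

\subsection{Proof of Lemma~\ref{lem:theta}}

Since $\bar\mu\in\cK$, Lemma~\ref{lem:lik} gives $\sum_j\lambda_j(\Lambda_{t_j}(\bar\mu)-\Lambda_{t_j}(\wh\nu))\le0$. By Lemma~\ref{lem:noise} and the triangle inequality,
\[
\Theta\le2\sum_j\lambda_j\big(\Xi_{v_j}+H_{v_j}^2(\bar\mu,\mu)\big).
\]
Fix $v=v_j$. By Lemma~\ref{lem:geom}(a), the support of $\mu$ splits into $N\lesssim M(\ell/v)^{k/2}$ cells $S_1,\dots,S_N$ of diameter at most $2\sqrt v$. Bound the Hellinger distance by the $\chi^2$ divergence, and omit cells without mass. This gives
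\[
\bE H_v^2(\bar\mu,\mu)\le\frac1n\int\frac{\int\varphi_v^2(x-y)\,\mu(\mathrm dy)}{\mu_v(x)}\diff x
\le\frac1n\sum_{a=1}^N\int\frac{\int_{S_a}\varphi_v^2(x-y)\,\mu(\mathrm dy)}{\int_{S_a}\varphi_v(x-y')\,\mu(\mathrm dy')}\diff x\le\frac{e^4N}n .
\]
In the last step we normalized $\mu$ on each cell, applied Jensen's inequality to the reciprocal, and used $\int\varphi_v^2(x-y)/\varphi_v(x-y')\diff x=e^{\|y-y'\|^2/v}$. Since $\delta^2\le v\le2$,
\[
\bE\big[\Xi_v+H_v^2(\bar\mu,\mu)\big]\lesssim\frac{L^{3k/2+1}}{m}\Big(\frac{d\delta^2}v+v^{-k/2}\Big)\lesssim L^{3k/2+1}\frac{\cE(v)}v .
\]
Multiply by $\lambda_j$ and sum over the $J+1\lesssim\ell$ scales. \qed

\subsection{Proof of Lemma~\ref{lem:denoiser}}\label{sec:pair}

\paragraph{A two-sample experiment.}
Let $S$ be the intersection of $\bB_R$ with a union of $2M$ planes that contains the supports of $\nu$ and $\nu'$. We use Lemma~\ref{lem:geom} and its notation for this set. Abbreviate $H_v=H_v(\nu,\nu')$.

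Let $\xi$ be a uniform sign. Draw $U$ from $\nu$ if $\xi=1$ and from $\nu'$ otherwise, so that $U\sim\pi\defn(\nu+\nu')/2$. Let $Z_v=U+B_v$ for an independent Brownian motion $B$, and let $\cF_v$ be the $\sigma$-field generated by $(Z_u)_{u\ge v}$. For $v>0$,
\begin{equation}\label{eq:g}
\xi_v\defn\bE[\xi\mid\cF_v]=g_v(Z_v),\qquad g_v=\frac{\nu_v-\nu'_v}{\nu_v+\nu'_v},\qquad
\bE\xi_v^2=\frac12\int\frac{(\nu_v-\nu'_v)^2}{\nu_v+\nu'_v}\le H_v^2 .
\end{equation}
Put $\Delta=D_{\nu,v}-D_{\nu',v}$. A direct computation gives
\begin{equation}\label{eq:grad}
v\nabla g_v(x)=\tfrac12\big(1-g_v(x)^2\big)\Delta(x)=\Cov(\xi,U\mid Z_v=x).
\end{equation}
Since $\nu_v\le2\pi_v$, it suffices to bound $\bE\|\Delta(Z_v)\|^2$. The event $\cA=\{|\xi_v|>1/2\}$ has probability at most $4H_v^2$, and \eqref{eq:grad} gives
\begin{equation}\label{eq:split}
\bE\|\Delta(Z_v)\|^2\le8v^2\,\bE\|\nabla g_v(Z_v)\|^2+\bE\big[\|\Delta(Z_v)\|^2\ind_\cA\big].
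\end{equation}

\paragraph{The case $v>2v_J$.}
Put $u=v_J\in[1,2]$. The Brownian bridge decomposition reads
\[
Z_u=(1-u/v)U+(u/v)Z_v+\sqrt{u(1-u/v)}\,G,
\]
with $G$ independent of $(\xi,U,Z_v)$. Together with the tower property, it gives
\[
(1-u/v)\Cov(\xi,U\mid Z_v)=\Cov(\xi,Z_u\mid Z_v)=\Cov(\xi_u,Z_u\mid Z_v).
\]
It also shows that, given $Z_v$, the variance of $Z_u$ in any direction is at most $R^2+2$. By Cauchy--Schwarz and \eqref{eq:grad}, $v^2\bE\|\nabla g_v(Z_v)\|^2\le4(R^2+2)H_u^2$. The second term of \eqref{eq:split} is at most $16R^2H_u^2$. This proves the lemma in this case.

\paragraph{The case $v\le2v_J$.}
We use two claims, proved in Appendix~\ref{sec:claims}.

\begin{claim}\label{cl:grad}
If $v\ge1/n$, then $v\,\bE\|\nabla g_v(Z_v)\|^2\lesssim\ell^6(H_v^2+1/n)$.
\end{claim}

\begin{claim}\label{cl:tail}
There is a constant $C_1$ such that $\bP(\|\Delta(Z_v)\|^2>C_1\ell v_j)\lesssim H_{v_j}^2+n^{-6}$ whenever $0<v\le2v_j$.
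\end{claim}

Enlarge $C_1$ so that $C_1\ell v_J\ge4R^2\ge\|\Delta\|^2$. Claim~\ref{cl:tail} applies to every $j\ge j(v)$. Splitting the range of $\|\Delta\|^2$ at the levels $C_1\ell v_j$ gives, for any event $\cA'$,
\[
\bE\big[\|\Delta(Z_v)\|^2\ind_{\cA'}\big]\lesssim\ell\Big(v_{j(v)}\bP(\cA')+\sum_{j\ge j(v)}v_jH_{v_j}^2+n^{-6}\Big).
\]
If $v<v_0=h^2$, take $\cA'$ to be the whole space. Otherwise take $\cA'=\cA$, and combine \eqref{eq:split} with Claim~\ref{cl:grad}, using $H_v\le H_{v_{j(v)}}$ and $v\le2v_{j(v)}\le4$. \qed

\subsection{Proof of Lemma~\ref{lem:w1}}

We keep the experiment of Appendix~\ref{sec:pair}. Let $f$ be 1-Lipschitz, and put $F=f(Z_{\delta^2})$. The integral of $f$ against $(\nu-\nu')*\gamma_{\delta^2}$ equals $2\bE[\xi F]$.

The function $\bar f=P_{\delta^2}f$ is 1-Lipschitz, and the Gaussian Poincar\'e inequality gives $\|F-\bar f(U)\|_{L^2}\le\delta$. Hence, by Lemma~\ref{lem:geom}(b) and (c),
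\[
\big\|F-\bE[F\mid\cF_{v_j}]\big\|_{L^2}\le\big\|F-\bar f(\proj_S(Z_{v_j}))\big\|_{L^2}\le\delta+C\sqrt{v_j\ell}\lesssim\sqrt{v_j\ell}.
\]
Similarly, $\|F-\bE F\|_{L^2}\le\delta+R\lesssim\sqrt{v_J\ell}$. Now write
\[
\xi=(\xi-\xi_{v_0})+\sum_{j<J}(\xi_{v_j}-\xi_{v_{j+1}})+\xi_{v_J},
\]
and pair each term with $F$.

The first term has $L^2$ norm at most $1$ and is orthogonal to all $\cF_{v_0}$-measurable variables. It contributes $O(h\sqrt\ell)$. It contributes nothing if $h=\delta$, since $F$ is then $\cF_{v_0}$-measurable. The $j$th difference is orthogonal to all $\cF_{v_{j+1}}$-measurable variables and has norm at most $H_{v_j}$, by \eqref{eq:g}. It contributes $O(\sqrt{v_j\ell}\,H_{v_j})$. The last term has mean zero and norm at most $H_{v_J}$, so it contributes $O(\sqrt{v_J\ell}\,H_{v_J})$. Summing and taking the supremum over $f$ proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:sampler}}

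Let $\wt X$ be the forward process started from $\wh\nu*\gamma_{\delta^2}$. Its scores are exactly $\wh s_{X_t}$, and they are Lipschitz in space, uniformly over $t\in[\tau,T]$. So \eqref{eq:sde}, started from the law of $\wt X_T$, ends in the law of $\wt X_\tau$. Moreover,
\[
\bE\|\wt X_\tau-\wt X_0\|\le\tau(R+\sigma\sqrt d)+\sqrt{2\tau d}\lesssim\sigma/n .
\]

Couple $\wt X_T$ maximally with $\cN(0,I_d)$. The latter law is stationary. Comparing the Gaussian transition kernels from $\wt X_0$ and from $G$ shows that the coupled points differ with probability at most $e^{-T}\bE\|\wt X_0-G\|\lesssim\Upsilon e^{-T}$.

Drive the two solutions of \eqref{eq:sde} by the same Brownian motion, and let $\Delta_t$ be their difference at time $r=T-t$. Put $v(t)=e^{2t}-1+\delta^2$. Then
\[
\frac{\mathrm d}{\mathrm dt}\,\frac{e^t\Delta_t}{v(t)}=(D_t-D_t')\,\frac{\mathrm d}{\mathrm dt}\,\frac1{v(t)},
\]
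where $D_t,D_t'\in\bB_R$ are the values of the denoiser along the two solutions. Solutions with the same starting point coincide. Integrating over $[\tau,T]$ therefore gives
\[
\|\Delta_\tau\|\le2R\,\ind\{\Delta_T\ne0\}+\frac{e^Tv(\tau)}{v(T)}\|\Delta_T\| .
\]
We have $R\lesssim\Upsilon$, $v(\tau)\le\Upsilon^2$, $v(T)\ge e^{2T}/2$ and $\bE\|\Delta_T\|\lesssim\Upsilon$. Hence $\bE\|\Delta_\tau\|\lesssim\Upsilon^3e^{-T}=\Upsilon^{-1}\le\sigma/n$. \qed

\section{Proof of claims}\label{sec:claims}

\subsection{Proof of Claim~\ref{cl:bracket}}

\paragraph{Discretizing the planes.}
Put $\epsilon=n^{-2}$, $a=\epsilon/d$, $w=(1+a)v$ and $\eta=\epsilon\sqrt{v/d}$. If $\|y-y'\|\le\eta$, then $\|x-y\|^2\ge\|x-y'\|^2/(1+a)-\eta^2/a$. Consequently,
\[
\varphi_v(x-y)\le(1+a)^{d/2}e^{\eta^2/(2av)}\varphi_w(x-y')\le e^\epsilon\varphi_w(x-y').
\]
The part of a plane inside $\bB_R$ lies in a disc $\{b+Az:\|z\|\le R\}$, where $b\in\bB_R$ and $A\in\bR^{d\times k}$ has orthonormal columns. Take an $\eta/2$-net of $\bB_R$, and an $\eta/(2R)$-net of such matrices in Frobenius norm. This gives a family of discs with log-cardinality $O(d\log(nd))$. Moving every point by at most $\eta$ turns any $\nu\in\cK$ into a measure $\nu'$ carried by $M$ of these discs, and $\nu_v\le e^\epsilon\nu'_w$.

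\paragraph{Discretizing local moments.}
Fix the $M$ discs. Partition their union into $N\lesssim M(\ell/v)^{k/2}$ cells, each consisting of points $y=b+\sqrt wAz$ with $\|z\|\le1$, where $b$ and $A$ depend on the cell. With $\omega=A^\top(x-b)/\sqrt w$, the generating function of the Hermite polynomials gives
\[
\frac{\varphi_w(x-y)}{\varphi_w(x-b)}=e^{\langle\omega,z\rangle-\|z\|^2/2}=\sum_{\alpha}\frac{z^\alpha\,\mathrm{He}_\alpha(\omega)}{\alpha!},
\]
where $\alpha$ ranges over multi-indices of length $k$. Apply Cauchy's estimate on $|\zeta|=2$ to the function $\zeta\mapsto\exp(\zeta\langle\omega,z\rangle-\zeta^2\|z\|^2/2)$. It shows that the terms with $|\alpha|>r$ sum to at most $2^{-r}e^{2\|\omega\|+2}$ in absolute value.

Drop these terms and integrate over each cell against $\nu'$. The resulting moments $\int z^\alpha\diff\nu'$ lie in $[-1,1]$, and we round them to multiples of $2^{-r}$. This yields a function $\wt u$ with $|\nu'_w-\wt u|\le E$, where
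\[
E(x)=2^{-r}\sum_{\text{cells}}\varphi_w(x-b)\Big(e^{2\|\omega\|+2}+\sum_{|\alpha|\le r}\frac{|\mathrm{He}_\alpha(\omega)|}{\alpha!}\Big).
\]
Under $\varphi_w(\cdot-b)$, the vector $\omega$ is standard Gaussian in $\bR^k$, so $\bE|\mathrm{He}_\alpha(\omega)|\le\sqrt{\alpha!}$. Thus $\int E\lesssim2^{-r}N$.

Take $r=\lceil\log_2(N/\epsilon)\rceil\lesssim\ell$ and $u=e^\epsilon(\wt u+E)$. Then $\nu_v\le u$ and $\int u\le e^\epsilon(1+2\int E)\le1+C\epsilon$. The logarithm of the number of choices of rounded moments is $O(Nr^{k+1})$. Adding the cost of choosing the discs proves the claim. \qed

\subsection{Proof of Claim~\ref{cl:grad}}

By Lemma~\ref{lem:geom}(a), partition $S$ into $N_*$ cells of diameter at most $2/\sqrt n$, with $\log N_*\lesssim\ell$. Put $\epsilon_*=n^{-6}/N_*$. We use this partition again in the next proof.

Write $Z_v=U+\sqrt vG$, and rotate the noise by setting
\[
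F(\theta)=g_v\big(U+\sqrt v\,(G\cos\theta+G'\sin\theta)\big).
\]
Then $\bE F(\theta)^2\le H_v^2$ for every real $\theta$, and $\bE F'(0)^2=v\,\bE\|\nabla g_v(Z_v)\|^2$.

Let $\cG$ be the event that $\Gamma_U(G)\vee\Gamma_U(G')\le\Gamma_*$ and that the cell of $U$ has $\pi$-mass at least $\epsilon_*$. Then $\bP(\cG^c)\le3n^{-6}$. Let $\bE'$ denote integration over a pair $(\xi',U')$ drawn from the posterior law of $(\xi,U)$ given $Z_v$. On $\cG$, Lemma~\ref{lem:geom}(d) with $r=2\sqrt v$ gives $\bE'e^{\|U'-U\|^2/(4v)}\le e^{C\ell}$. By Bayes' formula,
\[
F(\theta)=\frac{\bE'[\xi'e^{\Phi_\theta}]}{\bE'[e^{\Phi_\theta}]},\qquad
\Phi_\theta=\frac{(\cos\theta-1)\langle G,U'-U\rangle+\sin\theta\,\langle G',U'-U\rangle}{\sqrt v}.
\]
The numerator and the denominator are entire functions of $\theta$. On $\cG$, for complex $|\theta|\le1$,
\[
|\Phi_\theta|\le2|\theta|\,\Gamma_*\frac{\|U'-U\|}{\sqrt v}\le|\theta|\Big(4\Gamma_*^2+\frac{\|U'-U\|^2}{4v}\Big).
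\]
Jensen's inequality gives $\bE'e^{|\Phi_\theta|}\le e^{C\ell|\theta|}$. This is at most $3/2$ on the disc $|\theta|\le2a$, where $a=c/\ell$. There the denominator is within $1/2$ of $1$, so $F$ is holomorphic and $|F|\le3$.

Let $F_r$ be the Taylor polynomial of $F$ at zero of degree $r=\lceil\log_2n\rceil$. By Cauchy's estimate, $|F-F_r|\le3/n$ on $[-a,a]$. The Legendre polynomial of degree $j$ has mean square $1/(2j+1)$ on $[-1,1]$. By Bernstein's inequality, its derivative at zero is at most $j$ in absolute value. Expanding $F_r$ in rescaled Legendre polynomials and applying Cauchy--Schwarz, we get
\[
F'(0)^2=F_r'(0)^2\le\frac{\sum_{j\le r}(2j+1)j^2}{a^2}\cdot\frac1{2a}\int_{-a}^aF_r^2
\lesssim\ell^6\Big(\frac1{2a}\int_{-a}^aF^2+n^{-2}\Big).
\]
Hence $\bE[F'(0)^2\ind_\cG]\lesssim\ell^6(H_v^2+n^{-2})$.

Finally, $\|\nabla g_v\|\le R/v$ by \eqref{eq:grad}, so $\bE F'(0)^4\le3R^4/v^2\le3R^4n^2$. Cauchy--Schwarz gives $\bE[F'(0)^2\ind_{\cG^c}]\lesssim\ell n^{-2}$. \qed

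\subsection{Proof of Claim~\ref{cl:tail}}

Put $r=8\Gamma_*\sqrt{v_j}$, and define
\[
S_0=\{y\in S:\nu'(\bB(y,r))<\epsilon_*\},\qquad S_1=\{y\in S:\dist(y,S_0)\le r/2\}.
\]
The cells above have diameter at most $r/4$. So any cell that meets $S_1$ lies in $\bB(y,r)$ for some $y\in S_0$. It follows that $\nu'(S_1)\le N_*\epsilon_*=n^{-6}$.

Let $E=\{x:\dist(\proj_S(x),S_0)\le r/4\}$. By Lemma~\ref{lem:geom}(b) and (c), for each $y\in S$, the point $\proj_S(y+\sqrt{v_j}G)$ is within $r/4$ of $y$ with probability at least $1-n^{-6}$. Hence
\[
\nu(S_0)\le\int_E\nu_{v_j}+n^{-6},\qquad\int_E\nu'_{v_j}\le\nu'(S_1)+n^{-6}.
\]
Also $\int_E\nu_{v_j}\le2\int_E\nu'_{v_j}+2H_{v_j}^2$. Since $S_0\subseteq S_1$, we conclude that $\pi(S_0)\lesssim H_{v_j}^2+n^{-6}$.

The same argument applies with $\nu$ and $\nu'$ exchanged. Write $Z_v=U+\sqrt vG$. Outside an event of probability $O(H_{v_j}^2+n^{-6})$, both measures give mass at least $\epsilon_*$ to $\bB(U,r)$, and $\Gamma_U(G)\le\Gamma_*$. In that case, Lemma~\ref{lem:geom}(d) and Jensen's inequality give
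\[
\|D_{\nu,v}(Z_v)-U\|^2\vee\|D_{\nu',v}(Z_v)-U\|^2\le6v\Gamma_*^2+4r^2+4v\log(1/\epsilon_*)\lesssim\ell v_j .
\]
The triangle inequality finishes the proof. \qed

\section{Auxiliary lemmas}

\begin{lemma}[Geometry of a union of planes]\label{lem:geom}
Let $S=\bB_R\cap\bigcup_{i\le2M}V_i$ be nonempty, where the $V_i$ are planes, and let $\proj_S$ be a measurable nearest-point map. For $y\in S$, put $\Gamma_y(z)=\max_i\|\Pi_{i,y}z\|$, where $\Pi_{i,y}$ is the orthogonal projection onto the linear span of $V_i-y$.
\begin{enumerate}
\item[(a)] For $r>0$, the set $S$ splits into at most $2M(1+2R/r)^k$ Borel cells of diameter at most $2r$.
\item[(b)] We have $\bE\Gamma_y(G)^2\lesssim\ell$, and $\bP(\Gamma_y(G)>\Gamma_*)\le n^{-6}$ for a suitable $\Gamma_*=C\sqrt\ell\ge1$.
\item[(c)] For all $z\in\bR^d$ and $v>0$, $\|\proj_S(y+\sqrt vz)-y\|\le2\sqrt v\,\Gamma_y(z)$.
\item[(d)] Let $\pi$ be a probability measure on $S$, let $x=y+\sqrt vz$, and let $\pi(\mathrm dy'\mid x)\propto\varphi_v(x-y')\pi(\mathrm dy')$. For every $r>0$,
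\[
\log\int e^{\|y'-y\|^2/(4v)}\,\pi(\mathrm dy'\mid x)\le\frac32\Gamma_y(z)^2+\frac{r^2}v+\log\frac1{\pi(\bB(y,r))}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is the volumetric covering bound in each plane. Each projection has rank at most $k+1$, so $\bE e^{\Gamma_y(G)^2/4}\le2M\cdot2^{(k+1)/2}$. This gives (b), because $M\le n$.

Write $\Gamma=\Gamma_y(z)$, and note that $|\langle z,y'-y\rangle|\le\Gamma\|y'-y\|$ for all $y'\in S$. The nearest point $y'$ to $y+\sqrt vz$ satisfies $\|y'-y\|^2\le2\sqrt v\langle z,y'-y\rangle$, which gives (c).

For (d), put $u=(y'-y)/\sqrt v$. The posterior has density proportional to $e^{\langle z,u\rangle-\|u\|^2/2}$ with respect to $\pi$. After multiplication by $e^{\|u\|^2/4}$, this weight is at most $e^{\Gamma^2}$. On $\bB(y,r)$, the weight itself is at least $e^{-\Gamma^2/2-r^2/v}$. Taking the ratio of the two integrals proves (d).
\end{proof}

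The next lemma is the classical exponential form of hypercontractivity \citep{bakry1985}.

\begin{lemma}\label{lem:hyper}
For $\beta\ge1$, let $Q_\beta F(z)=\bE F(\beta^{-1/2}z+\sqrt{1-1/\beta}\,G)$. If $F(G)$ and $e^{F(G)}$ are integrable, then $\bE e^{\beta Q_\beta F(G)}\le(\bE e^{F(G)})^\beta$.
\end{lemma}

\begin{proof}
The theorem of \citet{nelson1973} states that $\|Q_\beta g\|_{L^q(\gamma_1)}\le\|g\|_{L^p(\gamma_1)}$ whenever $p>1$ and $q-1=\beta(p-1)$. Take $g=e^{F/p}$. Jensen's inequality gives $Q_\beta g\ge e^{Q_\beta F/p}$, so $\bE e^{(q/p)Q_\beta F(G)}\le(\bE e^{F(G)})^{q/p}$. Let $p\to\infty$ and apply Fatou's lemma.
\end{proof}

\begin{lemma}[The latent empirical measure]\label{lem:emp}
Under Assumptions~\ref{as:uos} and \ref{as:tail} with $\sigma=1$, we have $\bE\,W_1(\bar\mu,\mu)\lesssim m^{-1/\kappa}$ if $k\ne2$, and $\bE\,W_1(\bar\mu,\mu)\lesssim m^{-1/2}\log(em)$ if $k=2$.
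\end{lemma}

\begin{proof}
We use \citet[Theorem~1]{fournier2015} with $p=1$ and $q=3$. It states that, for a law on $\bR^k$ with third absolute moment at most $a^3$, the empirical measure of $N$ samples has expected $W_1$ error at most $CaN^{-1/\kappa}$, with an extra factor $\log(1+N)$ if $k=2$.

This bound is at most $CKaN^{-\alpha}$ for the following choices. If $k\ne2$, take $K=1$ and $\alpha=1/\kappa$. If $k=2$, take $K=6\log(em)$ and $\alpha=1/2-1/K$.

Split the support of $\mu$ into $M$ disjoint Borel sets, each inside one plane. Let $w_i$ be their masses, $N_i$ their sample counts, and $a_i^3$ the conditional means of $\|y\|^3$. Then $\sum_iw_ia_i^3\lesssim1$. Test against 1-Lipschitz functions that vanish at the origin, and condition on the counts. This gives
\[
\bE\,W_1(\bar\mu,\mu)\lesssim\sum_ia_i\Big(K\frac{\bE N_i^{1-\alpha}}n+\bE\Big|\frac{N_i}n-w_i\Big|\Big)
\le Kn^{-\alpha}\sum_ia_iw_i^{1-\alpha}+n^{-1/2}\sum_ia_iw_i^{1/2}.
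\]
For $0<\alpha\le1/2$, H\"older's inequality gives
\[
\sum_ia_iw_i^{1-\alpha}\le M^\alpha\Big(\sum_iw_ia_i^{1/(1-\alpha)}\Big)^{1-\alpha}\lesssim M^\alpha .
\]
The total is $O(Km^{-\alpha})$. This is the stated bound, since $m^{1/K}\le e$ when $k=2$.
\end{proof}

\end{document}
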